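# Memory lower bound for learning channelized observers from a stream of ill-conditioned Gaussian images

Claude

*Autonomous unpublished manuscript*

## Abstract

Channelized observers are used because the covariance matrix of an $M$-pixel image is too large to store, and gradient methods can learn channels from training images without forming it. We prove that in the worst case this saving is paid for with superpolynomially many images. Consider two Gaussian classes whose background covariance has eigenvalues between $2^{-w}$ and $2^{w}$, with $w\ge M^4$, and for which a single channel has an area under the ROC curve (AUC) above 0.999. A learner reads each training image once, may compute anything from it, and carries $S\ge M$ words of $w$ bits from step to step. When $M^2/S$ is large, every such learner needs $2^{\Omega((M^2/S)^{1/4})}$ images, in the worst case, to produce any observer with mean AUC above 0.51. With $O(M^2)$ words, $O(M)$ images suffice. Hence no one-pass learner with $M^{2-\varepsilon}$ words has a sample size polynomial in the dimension and the logarithm of the condition number. The bound holds both for classes with equal means and for classes with equal covariances. The hard covariances are extremely ill conditioned, and the result says nothing about condition numbers polynomial in $M$.

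## 1. INTRODUCTION

A channelized observer classifies an image $\mathbf g\in\mathbb R^M$ from the outputs

$$\mathbf v=T\mathbf g \tag{1}$$

of an $L\times M$ channel matrix $T$. Kupinski and Clarkson [1] showed how to optimize $T$ for two Gaussian classes with covariances $K_1$ and $K_2$. Their starting point was that these $M\times M$ matrices are difficult to store, invert and estimate. Their iteration for Jeffreys' divergence needs only the channelized statistics and the products $TK_1$ and $TK_2$. These amount to $O(LM)$ numbers, and they can be accumulated from training images.

This raises a question about all algorithms. Can good channels be learned efficiently with far less memory than one covariance matrix occupies?

The benchmark is the sample covariance. Its accuracy for classification is unchanged by invertible linear transformations of the images, so its sample size does not depend on the condition number. Only the word length does, and logarithmically. Gradient methods use little memory but slow down on ill-conditioned data. One might hope that a better iteration, a compressed preconditioner or a randomized sketch would combine the two advantages.

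We show that no such method exists for one-pass learning. For $w\ge M^4$, $S\ge M$ and large $M$, a learner that succeeds on every instance with $N\ge2$ training pairs and $S$ words of $w$ bits must satisfy

$$S\,(\log N)^4\ \ge\ c\,M^2, \tag{2}$$

where $c>0$ is an absolute constant. There is no restriction on the learner's computation or on the form of the observer it returns. At $w=M^4$, a polynomial sample size therefore requires the memory of a full covariance matrix, up to a factor $O(\log^4M)$. A method with $O(LM)$ words, such as the iteration of [1] run on fresh images, needs $2^{\Omega((M/L)^{1/4})}$ images when $M/L$ is large.

Section 2 reviews related work and Section 3 states the theorem. Section 4 constructs the hard covariances by hiding a weak variable under several layers of strong, linearly predictable background. Section 5 shows that one layer leaves a small memory sensitive only to low-rank features of the data beneath it. Section 6 shows that low-rank features are determined by their values on low-rank matrices. Section 7 combines these facts to double, with each layer, the number of steps that a learner needs.

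## 2. RELATED WORK

### A. Channels in Imaging

Efficient channels are a standard tool in the assessment of image quality [2]. For Gaussian classes with known statistics and equal means, the best channels are generalized eigenvectors of the covariances [1,3]. Chen and Kortje [4] give constructions for unequal means. Talwar, Kupinski and Jalilzadeh [5] optimize the objective of [1] by inexact Riemannian gradient descent. These works construct channels. Our concern is the resources that any construction from samples must use.

### B. Memory and Sample Size

Raz [6] proved that learning a parity requires quadratic memory or exponentially many samples, as conjectured in [7]. Real-valued problems behave differently, because each sample is correlated with the answer and gradient methods can accumulate these correlations.

The closest earlier result known to us is due to Sharan, Sidford and Valiant [8]. For isotropic Gaussian regression in dimension $M$ they proved that accuracy $\varepsilon$ requires $\Omega(M\log\log(1/\varepsilon))$ samples with subquadratic memory. They conjectured that ill-conditioned regression requires a sample size polynomial in the condition number. Dagan, Kur and Shamir [9] proved quadratic memory bounds for streams whose length is comparable to the dimension. Memory bounds for convex optimization and feasibility [10,11] use nonsmooth or adversarial oracles. On the algorithmic side, Kelner et al. [12] give small-memory methods whose cost is exponential in the number of spectral scales.

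We know of no earlier superpolynomial sample bound for Gaussian discrimination or Gaussian least squares. Our theorem excludes a polylogarithmic dependence on the condition number. It does not prove the conjecture of [8].

### C. Sources of the Method

The doubling scheme is modeled on Nisan's generator [13], and nested scales also appear in [11,12]. Section 5 is a real-variable analog of lifting theorems in communication complexity. It borrows density-restoring partitions from [14,15], the use of an annihilating measure from [16], and the argument of the double large sieve from [17]. The kernel in Section 6 is an instance of Radon inversion by Gårding–Gindikin integrals [18,19]. We prove the versions that we need.

## 3. FORMULATION OF THE PROBLEM

Let $\mathbf e$ be the image that equals 1 in the last pixel and 0 elsewhere. A class-2 image is a background drawn from $\mathcal N(0,K)$. A class-1 image is an independent background plus $a\xi\mathbf e$, where $a>0$. We consider two tasks.

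- In the **variance task**, $\xi$ is an independent standard normal variable, so the classes have equal means.
- In the **signal task**, $\xi=1$, so the classes have equal covariances.

The pair $(K,a)$ is *admissible* if

$$2^{-w}I\preceq K\preceq 2^{w}I,\qquad a^2\,\mathbf e^\dagger K^{-1}\mathbf e=10^6, \tag{3}$$

where $\dagger$ denotes the transpose. For a channel $\mathbf t$ with $\mathbf t^\dagger\mathbf e>0$, put $\rho^2=a^2(\mathbf t^\dagger\mathbf e)^2/\mathbf t^\dagger K\mathbf t$. In the variance task, $(\mathbf t^\dagger\mathbf g)^2$ has AUC $(2/\pi)\arctan\sqrt{1+\rho^2}$. In the signal task, $\mathbf t^\dagger\mathbf g$ has AUC $\Phi(\rho/\sqrt2)$, where $\Phi$ is the normal distribution function. The channel $K^{-1}\mathbf e$ has $\rho=1000$, so both AUCs exceed 0.999. It is the eigenvector channel of [1] in the first task and the Hotelling template in the second.

A *learner with $m$ bits* has at most $2^m$ states and a fixed initial state. It knows the task, $a$ and $w$, but not $K$. At each of $N$ steps it receives a fresh image from each class, as exact real vectors, and chooses its next state. The rule may be any measurable randomized function of the step number, the current state and the two images. The final state selects an arbitrary test statistic on $\mathbb R^M$. An image kept for a later step counts as memory.

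### Theorem 1

*There is an absolute constant $M_0$ with the following property. Let $M\ge M_0$, $w\ge M^4$ and $S\ge M$, and suppose that*

$$k=\Big\lfloor \tfrac1{50}\,(M^2/S)^{1/4}\Big\rfloor\ \ge\ 2. \tag{4}$$

*There are a number $a$ and a random matrix $K$, with $(K,a)$ always admissible, such that in either task every learner with $m=Sw$ bits and $N<2^{k-1}$ steps has mean AUC at most 0.51. The mean is over $K$ and the training run.*

The law of $K$ does not depend on the learner, so free access to a random seed does not help. The theorem also applies to least squares. A linear predictor of the last pixel from the other pixels, with mean squared error within a factor 100 of optimal, has a residual channel with $\rho\ge100$. Such a learner therefore cannot find this predictor with probability $1/2$.

Neither resource is an obstacle on its own.

### Proposition 1

*Let $w\ge M$, with $M$ large. For every admissible pair and either task, mean AUC at least 0.99 is attained with $O(M^2)$ words and $O(M)$ images. It is also attained with $O(M)$ words and finitely many images.*

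**Proof.** Store $O(M)$ backgrounds, rounded to $O(w)$ bits per pixel. With probability 0.999 their sample covariance satisfies $K/2\preceq\hat K\preceq2K$ [20]. The channel $\mathbf t=\hat K^{-1}\mathbf e$ then has $\mathbf t^\dagger K\mathbf t\le2\,\mathbf t^\dagger\mathbf e$ and $\mathbf t^\dagger\mathbf e\ge\mathbf e^\dagger K^{-1}\mathbf e/2$. Hence $\rho\ge500$ and the AUC exceeds 0.998.

For the second claim, run through all channels with $\mathbf t^\dagger\mathbf e=1$, norm at most $2^{2w+1}$ and coordinates in $2^{-3w}\mathbb Z$. One of them has $\rho\ge999$. Estimate each variance $\mathbf t^\dagger K\mathbf t$ within a factor 2 from $O(Mw)$ fresh backgrounds, and retain the channel with the smallest estimate. With probability 0.999 all estimates are accurate, and then $\rho\ge499$. ∎

### Notation and Parameters

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. For matrices indexed by states, $\|P\|_\infty=\max_s\sum_{s'}|P_{ss'}|$. This norm is submultiplicative. For a finite signed measure on matrices, $\hat\lambda(W)=\int e^{i\langle W,Y\rangle}d\lambda(Y)$. We use the weight

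$$\omega(X)=(1+\|X\|)^{M^2}.$$

The letter $C$ denotes absolute constants, and $x\lesssim y$ means $x\le2^{CM^3}y$. This generous convention absorbs all volumes, covering numbers and Gaussian densities associated with balls of radius between $1/M$ and $O(M)$ in dimension at most $M^2$.

The remaining parameters are

$$\delta=2^{-w/(4k)},\quad n=\lfloor (M-1)/k\rfloor,\quad Q=\lceil 320kS/n\rceil,\quad b=104\,kQ. \tag{5}$$

We have $k\le M^{1/4}$, $n\ge M/(2k)$ and $Q\le321kS/n$. Together with (4), these give

$$\log_2(1/\delta)\ge \tfrac14M^{15/4},\qquad Qn\log_2(1/\delta)\ge80m,\qquad 2b\le n/20. \tag{6}$$

## 4. THE HARD COVARIANCES

For a $d\times d$ matrix $G$ and a $d\times n$ matrix $A$, define

$$\Psi_A(G)=\begin{pmatrix}I_n&0\\ A&\delta G\end{pmatrix}. \tag{7}$$

If $\mathbf y$ has covariance $GG^\dagger$ and $\mathbf z$ is independent standard normal, then $(\mathbf z,\ A\mathbf z+\delta\mathbf y)$ has covariance $\Psi_A(G)\Psi_A(G)^\dagger$. We call $A$ a *mask*. Recovering $\mathbf y$ requires cancelling $A\mathbf z$ to precision $\delta$.

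Put $d_j=M-jn$, so that $1\le d_k\le k$. Let $A_1,\dots,A_k$ be independent, with $A_j$ uniform on the unit ball of $\mathbb R^{d_j\times n}$. Define

$$G_\epsilon=\Psi_{A_1}\circ\cdots\circ\Psi_{A_k}(\epsilon I),\qquad K_\epsilon=G_\epsilon G_\epsilon^\dagger. \tag{8}$$

A *tester* operates like a learner, but receives two independent $\mathcal N(0,K_\epsilon)$ images at each step and accepts or rejects according to its final state. Let $\pi(\epsilon)$ be its acceptance probability given the masks.

### Theorem 2

*Under the assumptions of Theorem 1, every tester with $m$ bits and $2^{k-1}$ steps satisfies $\mathbb E|\pi(\epsilon)-\pi(\epsilon')|\le10^{-3}$ for all $\epsilon,\epsilon'\in[0,1]$.*

**Proof of Theorem 1 from Theorem 2.** Take $a=10^{-3}\delta^k$ and $K=K_\epsilon$ with $\epsilon=10^{-6}$. Since $G_\epsilon\mathbf e=\epsilon\delta^k\mathbf e$, the equality in (3) holds. Induction on (7) gives $\|G_\epsilon\|_{\rm op}\le3$ and $\|G_\epsilon^{-1}\|_{\rm op}\le10^6(3/\delta)^k$. As $\delta^k=2^{-w/4}$, the pair is admissible.

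Given a learner, build a tester that adds $a\xi\mathbf e$ to one image of each pair and passes the pair to the learner. After training, the tester forms one more such pair. It accepts if the learned statistic ranks the pair correctly, and it breaks ties at random. Idle steps fill the rest of the run. Its acceptance probability is the mean AUC.

When $\epsilon=1$, whitening by $G_1^{-1}$ shows that the classes differ by a shift of $10^{-3}\xi$ in one standard normal coordinate. Their total variation distance is below $10^{-3}$, so $\pi(1)\le0.501$. Theorem 2 gives $\mathbb E\pi(10^{-6})\le0.502$. ∎

The next three sections prove Theorem 2.

## 5. THE EFFECT OF ONE MASK

A mask can be defeated in a few directions. The state may hold some rows of $A$, or the learner may save some linear combinations of images and process them later. The next proposition says that this is essentially all it can do. It applies even if the starting state is chosen with full knowledge of $A$, because the maximum over starting states lies inside the expectation.

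### Proposition 2

*Let $p\le d\le M$ and $p+q\le n/10$. Let $m'\ge0$ and an integer $Q'\ge0$ satisfy $(Q'+1)\,n\log_2(1/\delta)\ge80m'$. Assume the following.*

1. *The function $h(Z,X)$, for $Z\in\mathbb R^{n\times q}$ and $X\in\mathbb R^{d\times q}$, is Borel. Its values are square matrices of order at most $2^{m'}$ with $\|h\|_\infty\le1$, and it vanishes for $\|Z\|>1$.*
2. *The signed measure $\lambda$ on $\mathbb R^{d\times q}$ is concentrated on matrices $Y$ for which the columns of $Y-Y_0$ lie in a fixed $p$-dimensional subspace, where $Y_0$ is fixed.*
3. *$\hat\lambda(W)=0$ whenever $\operatorname{rank}W\le2Q'$.*

*Then, for $A$ uniform on the unit ball of $\mathbb R^{d\times n}$,*

$$\mathbb E_A\Big\|\iint h(Z,AZ+\delta Y)\,dZ\,d\lambda(Y)\Big\|_\infty\ \lesssim\ \delta^{1/2}\int\omega\,d|\lambda|. \tag{9}$$

We first need a decomposition. Let $\mathbb B$ denote the matrices, of the size in question, whose rows have Euclidean norm at most 1. A *box* is a set $X_0+\mathbb B\Theta$ with $\Theta$ invertible and $\|\Theta\|_{\rm op}\le1$.

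### Lemma 1

*Let $\mu$ be a measure on $\ell\times q$ matrices, $\ell,q\le M$, with density at most 1 and support in a translate of $\mathbb B$. Let $0<\theta<\ell$ and $\tau>0$. Then $\mu$ is the sum of a remainder of mass at most $\tau$ and finitely many pieces. Each piece is a multiple of the law of some $X_0+\tilde X\Theta$, where $\tilde X\in\mathbb B$, $\|\Theta\|_{\rm op}\le1$, and*

$$|\det\Theta|^{\ell-\theta}\gtrsim\tau,\qquad \Pr\{\tilde X\in X_1+\mathbb B\Omega\}\le2|\det\Omega|^{\theta}\ \text{ for every box } X_1+\mathbb B\Omega. \tag{10}$$

**Proof.** Suppose the remaining measure $\mu'$ has mass above $\tau$. Let $\sigma$ be the supremum of $\mu'(X_0+\mathbb B\Theta)/|\det\Theta|^\theta$ over boxes. Then $\tau<\sigma\le\operatorname{vol}\mathbb B$. Choose a box with ratio at least $\sigma/2$, and remove the restriction of $\mu'$ to it as a piece.

The box has volume $|\det\Theta|^\ell\operatorname{vol}\mathbb B$, which gives the first inequality. A box with matrix $\Omega$ in the variable $\tilde X$ is a box with matrix $\Omega\Theta$ in the original variable, so the definition of $\sigma$ gives the second. The masses of the pieces are bounded below, so the process ends. ∎

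### Proof of Proposition 2

Rotate the rows so that only the first $p$ rows of $Y$ vary, and fix the other rows of $A$. The corresponding rows of $AZ+\delta Y$ are then functions of $Z$, and we absorb them into $h$. We may therefore assume $d=p$ and integrate $A$ against Lebesgue measure on the unit ball. By splitting $h$ into positive and negative parts, we may also assume that its entries are nonnegative.

**Step 1: decomposing the masks.** Partition the ball according to the row $s$ that attains the norm in (9). In each part, apply Lemma 1 to Lebesgue measure in the variable $A^\dagger$, with $\ell=n$, $\theta=0.9n$ and $\tau=2^{-m'}\delta$. The remainders have total mass at most $\delta$ and contribute $\lesssim\delta\int d|\lambda|$. The pieces have total mass $\lesssim1$, so it suffices to bound the average over one piece.

On this piece the mask has the form $A_0+\Sigma A$. The new variable $A$ has columns of norm at most 1 and an absolutely continuous law $\beta$, for which $A^\dagger$ satisfies (10). Also $\|\Sigma\|_{\rm op}\le1$ and $|\det\Sigma|^{0.1n}\gtrsim2^{-m'}\delta$. Put

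$$h_{s'}(Z,X)=h_{ss'}(Z,A_0Z+\Sigma X),\qquad E(Y)=\delta\Sigma^{-1}Y.$$

Then $\sum_{s'}h_{s'}\le1$, and we must prove

$$\int d\beta(A)\sum_{s'}\Big|\iint h_{s'}(Z,AZ+E(Y))\,dZ\,d\lambda(Y)\Big|\ \lesssim\ \delta^{1/2}\int\omega\,d|\lambda|. \tag{11}$$

**Step 2: energy estimates.** For $W\in\mathbb R^{p\times q}$ and a measure $\beta_1\le\beta$, define

$$D(W)=\det(I+WW^\dagger)^{1/2},\qquad \mathcal E_W(\beta_1)=\iint e^{-\|W^\dagger(A'-A'')\|^2/2}\,d\beta_1(A')\,d\beta_1(A'').$$

Appendix A shows that

$$\int D(W)^{-t}\,dW\lesssim1\qquad\text{for } t\ge p+q. \tag{12}$$

Fix $A''$ and $t\ge1$. If $\|W^\dagger(A'-A'')\|\le t$, then each row $x$ of $(A'-A'')^\dagger$ satisfies $\|x(I+WW^\dagger)^{1/2}\|^2\le4+t^2$. Thus $A'^\dagger$ lies in one of at most $(6t)^{np}$ boxes with matrix $(I+WW^\dagger)^{-1/2}$. Applying (10) and summing over integers $t$ against the Gaussian weight gives

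$$\mathcal E_W(\beta)\lesssim D(W)^{-0.9n}. \tag{13}$$

We also need such decay after restricting the value of $AZ$. Let $\zeta$ be a standard normal $n\times q$ matrix, and set

$$R_W(Z)^2=\mathbb E_\zeta\Big(\int_{\mathbb R^{p\times q}}|\hat\beta(VZ^\dagger+W\zeta^\dagger)|\,dV\Big)^2.$$

The image of the complex measure $e^{i\langle W,A\zeta\rangle}d\beta(A)$ under $A\mapsto AZ$ has Fourier transform $V\mapsto\hat\beta(VZ^\dagger+W\zeta^\dagger)$. Its density is therefore bounded by the inner integral. Moreover, $\mathcal E_W(\beta_1)=\mathbb E_\zeta|\int e^{i\langle W,A\zeta\rangle}d\beta_1|^2$. So for every Borel set $\mathcal C$ of positive volume,

$$\mathcal E_W\big(\beta|_{\{AZ\in\mathcal C\}}\big)^{1/2}\le\operatorname{vol}(\mathcal C)\,R_W(Z). \tag{14}$$

In particular, $R_0(Z)$ bounds the density of $AZ$.

If $Z$ is also standard normal, expanding the square and using (13) gives

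$$\mathbb E_{Z,\zeta}|\hat\beta(VZ^\dagger+W\zeta^\dagger)|^2\le\min\{\mathcal E_V(\beta),\mathcal E_W(\beta)\}\lesssim D(V)^{-0.2n}D(W)^{-0.7n}.$$

Minkowski's inequality and (12), with $t=0.1n$, now yield

$$\int_{\|Z\|\le1}R_W(Z)^2\,dZ\lesssim D(W)^{-0.7n}. \tag{15}$$

**Step 3: decomposing the images.** Tile $\mathbb R^{p\times q}$ by cubes of side $q^{-1/2}$. For each cube of values of $X$ and each $s'$, apply Lemma 1 to $h_{s'}\,dZ\,dX$. Here $(Z,X)$ is regarded as one $(n+p)\times q$ matrix, and we take $\theta=0.9n+p$ and $\tau=2^{-m'}\delta$.

Let $h_0$ be the sum of all remainder densities, and let $h_i$, $i\ge1$, list the densities of all pieces. Then $h_0+\sum_ih_i\le1$. Piece $i$ has mass $\mu_i$ and is proportional to the law of

$$(Z_i+\tilde Z\Theta_i,\ X_i+\tilde X\Theta_i),\qquad |\det\Theta_i|^{0.1n}\gtrsim2^{-m'}\delta.$$

Put $f_i(A,E)=\int h_i(Z,AZ+E)\,dZ$.

The remainder has mass at most $\delta$ over each cube, and $\|AZ\|\le\sqrt n$. By the Cauchy–Schwarz inequality and (15), for every $E$,

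$$\int f_0(A,E)\,d\beta\le\iint_{\|X-E\|\le\sqrt n}h_0(Z,X)R_0(Z)\,dZ\,dX\lesssim\delta^{1/2}. \tag{16}$$

**Step 4: a Fourier bound for each piece.** Let $\phi_i(A,W)=\mathbb E\,e^{i\langle W,\tilde X-A\tilde Z\rangle}$, with the expectation taken over piece $i$. We claim that for every $\beta_1\le\beta$,

$$\int|\phi_i(A,W)|\,d\beta_1(A)\lesssim D(W)^{0.05n}\,\mathcal E_W(\beta_1)^{1/2}. \tag{17}$$

Choosing a suitable phase $\psi(A)$ bounds the left side by $\mathbb E|u(\tilde Z)|$, where

$$u(Z)=\int\psi(A)e^{-i\langle A^\dagger W,Z\rangle}d\beta_1(A).$$

Let $\Omega=(I+W^\dagger W)^{-1/2}$, so that $\det\Omega=1/D(W)$. Let $U$ be uniform on $[-1,1]^{n\times q}$ and independent of $\tilde Z$. The entries of $A^\dagger W\Omega$ have absolute value at most 1. Hence $\mathbb E_Ue^{-i\langle A^\dagger W,U\Omega\rangle}$ is real and at least $(\sin1)^{nq}$. Dividing $\psi$ by this quantity gives a function $u_1$ of the same form as $u$, with amplitude $\lesssim1$, such that $u(Z)=\mathbb E_Uu_1(Z+U\Omega)$.

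Let $\varrho$ be the density of $\tilde Z+U\Omega$. Each of the $p$ rows of $\tilde X$ lies in the unit ball, which is covered by $3^qD(W)$ translates of its image under $\Omega$. So (10) gives

$$\Pr\{\tilde Z\in Z'+[-1,1]^{n\times q}\Omega\}\lesssim D(W)^{p-\theta}=D(W)^{-0.9n}$$

for every $Z'$. Therefore $\int\varrho^2\le\sup\varrho\lesssim D(W)^{0.1n}$.

The support of $\varrho$ lies in a ball of radius $O(M)$ about 0, so

$$\int_{\operatorname{supp}\varrho}|u_1|^2\lesssim\mathbb E_\zeta|u_1(\zeta)|^2\lesssim\mathcal E_W(\beta_1).$$

Since $\mathbb E|u(\tilde Z)|\le\int|u_1|\varrho$, the Cauchy–Schwarz inequality proves (17).

By (12), (13) and (17), $\phi_i(A,\cdot)$ is integrable for $\beta$-almost every $A$. Now $f_i(A,\cdot)$ is the density of

$$X-AZ=X_i-AZ_i+(\tilde X-A\tilde Z)\Theta_i$$

under $h_i\,dZ\,dX$. It therefore has the continuous version

$$\bar f_i(A,E)=\frac{\mu_i}{(2\pi)^{pq}|\det\Theta_i|^p}\int e^{-i\langle W,(E-X_i+AZ_i)\Theta_i^{-1}\rangle}\phi_i(A,W)\,dW. \tag{18}$$

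Both $f_i$ and $\bar f_i$ are continuous in $E$ as functions with values in $L^1(\beta)$. For $f_i$ this follows from continuity of translation, since $AZ$ has a density for almost every $Z$. Thus for each $E$ the two agree $\beta$-almost everywhere. By Fubini's theorem we may use $\bar f_i$ in (11), even when $\lambda$ is singular.

**Step 5: removing the low-rank part.** At most $Q'$ singular values of $\Sigma$ are below $\delta^{1/4}$. Otherwise

$$|\det\Sigma|^{0.1n}\le\delta^{(Q'+1)n/40}\le2^{-m'}\delta^2,$$

which contradicts Step 1 and (6) for large $M$. The same holds for each $\Theta_i$. There are therefore orthogonal projections $\Pi$ and $\Pi_i$, of corank at most $Q'$, with

$$\|\Sigma^{-1}\Pi\|_{\rm op}\le\delta^{-1/4},\qquad\|\Pi_i\Theta_i^{-1}\|_{\rm op}\le\delta^{-1/4}.$$

The image of $\lambda$ under $Y\mapsto Y-\Pi Y\Pi_i$ is zero. Indeed, its Fourier transform is $\hat\lambda(W-\Pi W\Pi_i)$, and this argument has rank at most $2Q'$. Consequently,

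$$\int\bar f_i(A,E(Y))\,d\lambda=\int\big[\bar f_i(A,E(Y))-\bar f_i(A,E(Y)-\Delta_i\Theta_i)\big]\,d\lambda, \tag{19}$$

where $\Delta_i=\delta\Sigma^{-1}\Pi Y\Pi_i\Theta_i^{-1}$ satisfies $\|\Delta_i\|\le\delta^{1/2}\|Y\|$.

Fix $Y$ and write $E=E(Y)$. Let $\beta_i$ be the restriction of $\beta$ to the masks for which at least one term in the bracket is nonzero. We have $\|\tilde X-A\tilde Z\|\le2n$ and $\|A\tilde Z\|\le n$. So for these masks, and for every $(Z,X)$ in the box of piece $i$, the matrix $AZ$ belongs to

$$\mathcal C_i=X_i-E+\{V\Theta_i:\ \|V\|\le3n\ \text{ or }\ \|V-\Delta_i\|\le3n\}.$$

This set has volume $\lesssim|\det\Theta_i|^p$. By (14), $\mathcal E_W(\beta_i)^{1/2}\lesssim|\det\Theta_i|^pR_W(Z)$ for every such $Z$.

Insert this bound in (17), use $|e^{i\langle W,\Delta_i\rangle}-1|\le\|W\|\,\|\Delta_i\|$ in (18), and average over $(Z,X)$ in the piece. The factors $|\det\Theta_i|^p$ cancel. We find that the $L^1(\beta)$ norm of the bracket in (19) is

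$$\lesssim\delta^{1/2}\|Y\|\int\|W\|\,D(W)^{0.05n}\iint h_i(Z,X)R_W(Z)\,dZ\,dX\,dW.$$

Only pieces with $\beta_i\ne0$ contribute, and these are supported in $\|X-E\|\le5n+\|Y\|$. Summing over them, and using $\sum_ih_i\le1$ and (15), we obtain a total of

$$\lesssim\delta^{1/2}\|Y\|(1+\|Y\|)^{pq}\int\|W\|\,D(W)^{-0.3n}\,dW\lesssim\delta^{1/2}\omega(Y).$$

The last step uses $\|W\|\le\sqrt q\,D(W)$ and (12). Integrating against $|\lambda|$ and adding (16) proves (11). ∎

## 6. INTERPOLATION FROM LOW RANK

We now construct measures to which Proposition 2 applies. Let $N_0\ge M^4$ be even. Write $\mathcal W_p$ for the sample covariance of $N_0$ standard normal vectors in $\mathbb R^p$, taken about the known mean 0.

### Proposition 3

*Let $p\le M$ be odd and let $r\ge2$ be even. Let $\nu^0$ be the law of $\mathcal W_p^{1/2}O$, where $O$ is an independent Haar orthogonal matrix. There is a signed measure $\nu$ on $p\times p$ matrices of rank at most $r$ such that*

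$$\hat\nu(W)=\hat\nu^0(W)\ \text{ whenever }\operatorname{rank}W\le r,\qquad \int\omega\,d(|\nu|+\nu^0)\le N_0^{CM^2}. \tag{20}$$

**Proof.** If $p<r$, take $\nu=\nu^0$. Otherwise let $\Lambda$ be uniform on the operator-norm unit ball of $\mathbb R^{p\times r}$. We take $\nu$ to be the distribution of

$$B=[\Lambda U^{1/2},\,0]\,O,$$

where the positive definite $r\times r$ matrix $U$ has a signed density $\chi$ to be determined.

A matrix $W$ of rank at most $r$ equals $xW_1$ for some $x\in\mathbb R^{p\times r}$ with orthonormal columns. The average of $e^{i\langle W,B\rangle}$ over $O$ is a bounded function of $x^\dagger BB^\dagger x$. It therefore suffices to give $x^\dagger BB^\dagger x$ the law of $\mathcal W_r$, which is its law under $\nu^0$.

Integrating out the other $p-r$ rows shows that $y=x^\dagger\Lambda$ has density $c_1\det(I-y^\dagger y)^{(p-r)/2}$ on $\|y\|_{\rm op}\le1$. Given $U$, the matrix $v=yU^{1/2}$ thus has density

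$$c_1(\det U)^{-p/2}\det(U-v^\dagger v)^{(p-r)/2}\qquad\text{on } v^\dagger v\prec U. \tag{21}$$

We use two standard formulas [21, Section 2.1], in which $\Gamma_r$ is the multivariate gamma function. The first is the Jacobian $\pi^{r^2/2}\Gamma_r(r/2)^{-1}(\det U')^{-1/2}$ for $U'=vv^\dagger$. It shows that $vv^\dagger$ has the law of $\mathcal W_r$ if $v$ has density $\varphi(v^\dagger v)$, where

$$\varphi(U)=c_2(\det U)^{(N_0-r)/2}e^{-N_0\operatorname{tr}U/2}.$$

The second is

$$\int_{U\succ0}e^{-\operatorname{tr}(LU)}(\det U)^{t-(r+1)/2}dU=\Gamma_r(t)(\det L)^{-t},\qquad L\succ0,\ t>(r-1)/2.$$

Take $t=(p+1)/2$, which is an integer. Let $\mathcal D=\det(-\partial)^t$, where $\partial_{ij}=\tfrac12(1+\mathbf 1_{i=j})\,\partial/\partial U_{ij}$. For $f(U)=e^{-\operatorname{tr}(LU)}$ we have $\mathcal Df=(\det L)^tf$, and hence

$$\int_{U\succ U_0}\mathcal Df(U)\det(U-U_0)^{(p-r)/2}\,dU=\Gamma_r(t)f(U_0). \tag{22}$$

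Differentiation in $L$ extends (22) to a polynomial times this exponential, and in particular to $f=\varphi$. Set

$$\chi(U)=\frac{(\det U)^{p/2}\,\mathcal D\varphi(U)}{c_1\Gamma_r(t)}. \tag{23}$$

By (22), the integral of (21) against $\chi$ is $\varphi(v^\dagger v)$, as required. The moment bound is proved in Appendix B. ∎

## 7. DOUBLING THE NUMBER OF STEPS

### A. Formulas That Use Few Images

Let $d\ge b$. A *$b$-image formula* is a matrix-valued function of $G\in\mathbb R^{d\times d}$ of the form

$$\tilde P(G)=\mathbb E_\Xi\,h(G\Xi,\Xi), \tag{24}$$

where $\Xi$ is uniform on the ball of radius $1/2$ in $\mathbb R^{d\times b}$. Its *size* is $\sup\|h\|_\infty$. The entries of $h$ may be negative.

Suppose $\nu'$ is a finite signed measure on matrices $B'$ with $d$ rows and rank at most $b$. Let $O$ be Haar orthogonal and let $f$ be bounded. Then

$$G\mapsto\int\mathbb E_Of(GOB')\,d\nu'(B') \tag{25}$$

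is a $b$-image formula of size at most $\sup\|f\|_\infty\int d|\nu'|$. To see this, factor $B'=JB''$ measurably, with $J\in\mathbb R^{d\times b}$ having orthonormal columns. The matrix $OJ$ has the same law as $\Xi(\Xi^\dagger\Xi)^{-1/2}$.

Take $N_0=2M^42^{5k}$ and $r=2Q$. For each $d\le M$, split $d$ into at most $52k$ odd block sizes, each at most $n/20$. This is possible because the largest odd integer not exceeding $n/20$ is at least $M/(50k)$. Let $\nu_l^0$ and $\nu_l$ be the measures of Proposition 3 for block $l$.

From now on, $\nu^0$ and $\nu$ denote the distributions of

$$B=O\operatorname{diag}(B_1,B_2,\dots),$$

where $O$ is Haar and the blocks are governed by $\bigotimes_l\nu_l^0$ and $\bigotimes_l\nu_l$, respectively. Under $\nu$ the rank is at most $52kr=b$. Since $\log N_0=O(M^{1/4})$, (20) gives

$$\int\omega\,d(|\nu|+\nu^0)\lesssim1. \tag{26}$$

The same bound holds when some blocks use $\nu_l^0$ and the others use $\nu_l$. Fix $H\lesssim1$ with $H\ge1$ and $H\ge2\int d|\nu|$ for every $d\le M$.

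### B. The Induction

Fix a tester, an index $0\le j\le k-1$, and a window of $2^j$ consecutive steps. For $G\in\mathbb R^{d_j\times d_j}$, let $P(G)$ be the state transition matrix of this window when the images have covariance factor $\Psi_{A_1}\circ\cdots\circ\Psi_{A_j}(G)$. Put $\gamma_j=10^{-3}4^{j-k}$.

### Proposition 4

*There is a $b$-image formula $\tilde P$ of size at most $H$, depending measurably on $A_1,\dots,A_j$ and on no other mask, such that for every $G$,*

$$\Pr\{\|P(G)-\tilde P(G)\|_\infty>\gamma_j\}\le\eta_j\,\omega(G),\qquad \eta_j\le\delta^{1/4}. \tag{27}$$

**Proof.** For $j=0$, the two images are $G$ times a standard normal $M\times2$ matrix. So $P$ itself has the form (25), and $\eta_0=0$.

Assume the result for some $j\le k-2$. Consider a window of length $2^{j+1}$, with halves $P^{(1)}$ and $P^{(2)}$, and write $A=A_{j+1}$. For $G$ of order $d_{j+1}$, the transition matrix of the window and our first approximation to it are

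$$F(G)=P^{(1)}(\Psi_A(G))\,P^{(2)}(\Psi_A(G)),\qquad \bar F(G)=\tilde P^{(1)}(\Psi_A(G))\,\tilde P^{(2)}(\Psi_A(G)).$$

We always have $\|F\|_\infty=1$ and $\|\bar F\|_\infty\le H^2$. Call $G$ *bad* if $\|F(G)-\bar F(G)\|_\infty>3\gamma_j$. The mask $A$ is independent of the earlier masks, so the induction hypothesis gives

$$\Pr\{G\text{ is bad}\}\lesssim\eta_j\,\omega(G). \tag{28}$$

Let $F^\flat(G)$ equal $\bar F(G)$ when $\|\bar F(G)\|_\infty\le2$, and zero otherwise. The two agree unless $G$ is bad. Define

$$\tilde P(G)=\int F^\flat(GB)\,d\nu(B).$$

By (25), this is a $b$-image formula of size at most $H$. Thus neither the number of images nor the size has grown. Its error is the sum of four terms:

$$
\begin{aligned}
F(G)-\tilde P(G)={}&\int[F(G)-F(GB)]\,d\nu^0+\int(F-\bar F)(GB)\,d\nu^0\\
&+\int\bar F(GB)\,d(\nu^0-\nu)+\int(\bar F-F^\flat)(GB)\,d\nu .
\end{aligned} \tag{29}
$$

*First term.* The matrices $F(G)$ and $F(GB)$ result from applying the same processing to at most $2^k$ independent vectors, drawn from $\mathcal N(0,I)$ and $\mathcal N(0,BB^\dagger)$ respectively. Under $\nu^0$, the mean Kullback–Leibler divergence of the second law from the first is $-\tfrac12\mathbb E\log\det BB^\dagger$. By the chi-square factorization of Wishart determinants, this is at most $CM^2/N_0$. Pinsker's inequality bounds the term by $C(2^kM^2/N_0)^{1/2}$, which is at most $\gamma_j/2$ for large $M$.

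*Second and fourth terms.* Their norms sum to at most

$$3\gamma_j+(1+H^2)\int\mathbf 1\{GB\text{ is bad}\}\,d(\nu^0+|\nu|).$$

By (26) and (28), the expectation of the second summand is $\lesssim\eta_j\omega(G)$.

*Third term.* Fix $A_1,\dots,A_j$. Multiplying the two formulas (24) gives

$$\bar F(G)=\iint h\big(Z,\ AZ+\delta G\Xi';\ \Xi'\big)\,dZ\,d\Xi'. \tag{30}$$

Here $Z$ has $n$ rows, $\Xi'$ has $d_{j+1}$ rows, and both have $q=2b$ columns. The function $h$ does not depend on $A$. It satisfies $\|h\|_\infty\lesssim1$ and vanishes unless $\|Z\|\le1$ and $\|\Xi'\|\le1$.

Expand $\bigotimes_l\nu_l^0-\bigotimes_l\nu_l$ as a telescoping sum, so that in each summand one block $l$ is governed by $\nu_l^0-\nu_l$. Fix $\Xi'$, $O$ and all the other blocks. Then

$$Y=GB\Xi'=Y_0+G_{[l]}B_l\,\Xi'_{[l]},$$

where $G_{[l]}$ consists of the corresponding columns of $GO$ and $\Xi'_{[l]}$ of the corresponding rows of $\Xi'$. Let $\lambda$ be the image of $\nu_l^0-\nu_l$ under $B_l\mapsto Y$. The columns of $Y-Y_0$ lie in a fixed subspace of dimension $p\le n/20$, and

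$$\hat\lambda(W)=e^{i\langle W,Y_0\rangle}(\hat\nu_l^0-\hat\nu_l)\big(G_{[l]}^\dagger W\,\Xi'^\dagger_{[l]}\big).$$

By (20), this vanishes when $\operatorname{rank}W\le2Q$. By (6), Proposition 2 applies with $(m',Q')=(m,Q)$. Now use $\omega(Y)\le\omega(G)\omega(B)$, integrate over the variables that were fixed, and sum over $l$. The third term has expected norm $\lesssim\delta^{1/2}\omega(G)$.

The norm of (29) is therefore at most $3.5\gamma_j$ plus a nonnegative random variable with mean $\lesssim(\eta_j+\delta^{1/2})\omega(G)$. We have $\gamma_{j+1}=4\gamma_j$ and $1/\gamma_j\lesssim1$. Markov's inequality gives the probability bound in (27) with

$$\eta_{j+1}=2^{CM^3}(\eta_j+\delta^{1/2}).$$

The constant does not depend on $j$, because $H$ does not. Hence $\eta_j\le2^{CkM^3}\delta^{1/2}$ at every level. Since $kM^3\le M^{13/4}$, (6) shows that this is at most $\delta^{1/4}$ for large $M$. ∎

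### C. Proof of Theorem 2

Apply Proposition 4 with $j=k-1$ to the whole run, at $G=\Psi_{A_k}(\epsilon I)$. Let $\tilde\pi(\epsilon)$ be the sum of the entries of $\tilde P(G)$ that lead from the initial state to accepting states. Then

$$\mathbb E|\pi(\epsilon)-\tilde\pi(\epsilon)|\le\gamma_{k-1}+2^{CM^3}\delta^{1/4}. \tag{31}$$

As in (30),

$$\tilde\pi(\epsilon)=\iint h(Z,A_kZ+\delta\epsilon\,\Xi';\ \Xi')\,dZ\,d\Xi',$$

where now $h$ is scalar, does not depend on $A_k$, and satisfies $|h|\lesssim1$. For fixed $\Xi'$, let $\lambda$ be the difference of the point masses at $\epsilon\Xi'$ and $\epsilon'\Xi'$. Then $\hat\lambda(0)=0$. Proposition 2 applies with $m'=Q'=0$, $q=b$ and $p=d_k\le k\le n/20$. It gives

$$\mathbb E|\tilde\pi(\epsilon)-\tilde\pi(\epsilon')|\lesssim\delta^{1/2}.$$

Since $2\gamma_{k-1}=10^{-3}/2$, this bound and (31) prove the theorem for large $M$. ∎

## 8. CONCLUSIONS

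Channelization can reduce a detection task to one template with almost perfect performance. We have shown that finding this template from a stream of images can nevertheless require nearly as much memory as the full covariance matrix, unless the number of images is superpolynomial. The obstruction holds for every one-pass algorithm, every form of observer, and both the equal-mean and equal-covariance tasks. Any guarantee for a learner with $M^{2-\varepsilon}$ words must therefore assume more than Gaussian statistics and the existence of efficient channels, or else depend more than polylogarithmically on the condition number.

The result is asymptotic and concerns the worst case. We have not optimized the constant in (4), the exponent $1/4$, or the requirement $w\ge M^4$. The theorem does not show that covariances met in practice are hard. It also does not restrict methods that reread a stored training set large enough to exceed the memory bound. Whether a comparable obstruction holds at polynomial condition numbers, as conjectured for regression in [8], is not settled here.

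## APPENDIX A: THE DETERMINANT INTEGRAL

Write $W=[W',v]$ and $L=I+W'W'^\dagger$. Then $D(W)^2=D(W')^2(1+v^\dagger L^{-1}v)$. Substituting $v=L^{1/2}v'$ gives

$$\int_{\mathbb R^p}D(W)^{-t}\,dv=D(W')^{-(t-1)}\int_{\mathbb R^p}(1+\|v'\|^2)^{-t/2}\,dv'.$$

Repeat this for all $q$ columns. If $t\ge p+q$, each exponent that occurs is at least $p+1$. Each of the resulting integrals is then at most $\pi^{(p+1)/2}/\Gamma((p+1)/2)$, which is bounded by an absolute constant. This proves (12).

## APPENDIX B: SIZE OF THE INTERPOLATION KERNEL

We use the notation of Proposition 3, with $r<p$. We have

$$\partial_{ij}\varphi=\tfrac12\big[(N_0-r)(U^{-1})_{ij}-N_0\mathbf 1_{i=j}\big]\varphi .$$

Also, $\partial_{ij}$ sends an entry of $U^{-1}$ to a quadratic polynomial in those entries, whose coefficients have absolute sum at most 1. The operator $\mathcal D$ is a signed sum of $(r!)^t$ derivatives of order $rt\le M^2$. Therefore

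$$|\mathcal D\varphi(U)|\le(2rN_0)^{rt}(1+\operatorname{tr}U^{-1})^{rt}\varphi(U).$$

The function $\varphi(U)$ equals $\pi^{-r^2/2}\Gamma_r(r/2)(\det U)^{1/2}$ times the density of $\mathcal W_r$. Furthermore, $c_1\ge2^{-r^2}$, $\Gamma_r(t)\ge2^{-r}$ and $\|B\|^2\le\operatorname{tr}U$. From (23),

$$\int\omega\,d|\nu|\le N_0^{CM^2}\,\mathbb E\Big[(\operatorname{tr}\mathcal W_r)^{rt}\,(1+\operatorname{tr}\mathcal W_r^{-1})^{rt}\,\big(1+\sqrt{\operatorname{tr}\mathcal W_r}\big)^{M^2}\Big].$$

Here $N_0\operatorname{tr}\mathcal W_r$ is chi-square with $rN_0$ degrees of freedom. Each diagonal entry of $\mathcal W_r^{-1}$ is $N_0$ divided by a chi-square variable with $N_0-r+1$ degrees of freedom [21]. Since $N_0\ge M^4$, the moments of both traces of order up to $4M^2$ are at most $(CM)^{4M^2}$. Hölder's inequality gives the bound in (20) for $|\nu|$. The bound for $\nu^0$ follows in the same way from $\|B\|^2=\operatorname{tr}\mathcal W_p$.
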